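# Functional principal component analysis under feedback and unmeasured confounding of the observation times

Claude

*Autonomous unpublished manuscript*

## Abstract

In clinical follow-up, a patient is seen partly because of earlier test results and partly because of a current state of health that nobody has recorded. Inverse intensity weighting corrects functional principal component analysis for the first mechanism, and joint models correct for the second under distributional assumptions. We allow both mechanisms and model neither. The visit intensity is the product of an unknown function of the observed history and a latent process whose joint law with the trajectory is unknown. Under positivity and regularity conditions, we prove that the data identify the entire law of the trajectory, and also determine whether visiting at random holds. Measurement error is the source of identification: without it the result is false. We construct estimators of the mean, covariance function and principal components, and show that the minimax risk is $\exp\{-\Theta(\sqrt{\log n})\}$. For the mean, assuming visiting at random improves this exponent by at most a factor of order $\sqrt{\log\log n}$.

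## 1 Introduction

Longitudinal outcomes such as CD4 counts are usually recorded a few times per subject, at irregular times and with error. Functional principal component analysis pools these records to recover the mean trend and the main modes of variation. Its standard theory takes the observation times to be independent of the trajectory (Yao et al., 2005; Li & Hsing, 2010). In routine care this fails for two reasons. A physician recalls a patient after a poor result, which we call *feedback*. A patient also comes in on feeling unwell, which is *unmeasured confounding*.

The two reasons have led to two families of methods (Pullenayegum & Lim, 2016). Inverse intensity weighting (Lin et al., 2004) accommodates feedback. Sang, Kong & Yang (2022) developed it for functional principal component analysis under a proportional intensity model and the assumption of visiting at random, which says that the observed history explains all dependence between a visit and the current outcome. Joint models accommodate confounding through a shared latent factor (Liang et al., 2009; Weaver et al., 2023; Yang et al., 2026) or through Gaussian latent processes (Xu et al., 2024). Models with both mechanisms, such as that of Ryu et al. (2007), rely on specified functional forms. Sang et al. (2022) regard visiting at random as unverifiable and call for sensitivity analysis, the route also taken by Smith et al. (2024) and Gao et al. (2026).

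This leaves a basic question open. When both mechanisms operate and neither is modelled, do the data determine the principal components at all? We study the intensity
$$
U(t)\,h\{t,\overline O(t)\},\tag{1}
$$
where $h$ is an unknown function of the observed history $\overline O(t)$ and $U$ is a latent process that may depend arbitrarily on the trajectory. Our main result is that the law of the trajectory is identified. No instrument, parametric form or knowledge of the error distribution is needed, and the expected number of visits may be small. The reason is that feedback reacts to measurement errors and confounding does not. Measurements taken in quick succession would be exchangeable were it not for feedback, so their asymmetry isolates it.

We also show where identification stops. It fails without measurement error, it fails without the product form, and it does not extend to the prediction of a subject's past. We then turn the argument into an estimator and determine the order of the minimax exponent.

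When $h\equiv1$, the data form a Cox process, and identification follows from the classical fact that such a process determines the law of its directing measure (Kallenberg, 2017). Feedback destroys the conditional Poisson structure on which that fact rests. Separating feedback from heterogeneity is a long-standing problem in econometrics (Heckman & Borjas, 1980; Honoré, 1993). Bonhomme et al. (2025) allow unrestricted covariate feedback and time-constant heterogeneity, with a parametric outcome model. Our proof borrows two ideas: exchanging adjacent observations to remove heterogeneity (Honoré & Kyriazidou, 2000), and recovering a positive joint law from its full conditionals (Brook, 1964). We know of no earlier identification result in which $h$, the law of $U$ and the measurement law are all unspecified.

## 2 Basic Setup

### 2.1 Functional principal component analysis and observation time process

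Let $X$ be a random function on $[0,1]$ with mean $\mu$ and covariance function $C(s,t)=\sum_j\kappa_j\varphi_j(s)\varphi_j(t)$. Here $\kappa_1\ge\kappa_2\ge\cdots$, and the orthonormal $\varphi_j$ are the functional principal components.

A subject is seen at times $T_1<\dots<T_N$, where $N$ may be zero. Visit $j$ yields a measurement $Y_j$, whose first coordinate is the outcome and whose other coordinates, if any, are auxiliary variables. Write $O(t)$ for the list of pairs $(T_j,Y_j)$ with $T_j\le t$, and set $\overline O(t)=O(t-)$. We observe $n$ independent copies of $O=O(1)$. Baseline covariates can be handled by conditioning on them.

Each subject has a latent state $\theta$, with unknown law $\Pi$ on an arbitrary measurable space. The state determines a function $U(t)$ and a family of measurement densities $p_t(y)$ with respect to a $\sigma$-finite measure $\nu$. Both are jointly measurable, and we suppress their dependence on $\theta$. Write $p_t\phi=\int\phi\,p_t\,d\nu$. The trajectory $X(t)$ is the mean of the outcome coordinate under $p_t$.

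### 2.2 Informative observation times

**Assumption 1.** Given $\theta$, visits occur with intensity (1), and $N<\infty$ almost surely. A measurement taken at time $t$ is drawn from $p_t$, independently of the past.

**Assumption 2.** The process $U$ is positive and right-continuous, and $\sup_tU(t)\le\Gamma\inf_tU(t)$ for some constant $\Gamma$. The function $h$ is positive and measurable. For each fixed finite list of measurements, $\log h$ is bounded in its time arguments.

**Assumption 3.** We have $p_t(y)>0$ for all $\theta,t,y$, and $t\mapsto p_t$ is continuous in $L^1(\nu)$. The paths of $X$ are continuous, and $E\int X^2<\infty$.

A nonrandom $U$ gives purely history-driven visits, as in the main simulation design of Sang et al. (2022). A time-constant $U$ gives a frailty model, with no moment condition on the frailty. For bounded trajectories, one may multiply such a frailty by $\exp\{\gamma X(t)\}$, or by any continuous positive function of $t$ and $X(t)$. The function $h$ may depend on the number of earlier visits, their times and all their results. The constant $\Gamma$ need not be known.

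Assumption 3 covers $Y_j=X(T_j)+\epsilon_j$ when the errors have an everywhere positive density. It also covers binary outcomes and Poisson counts.

Let $\lambda\{t\mid\overline O(t),X(t)\}=h\{t,\overline O(t)\}E\{U(t)\mid\overline O(t),X(t)\}$. *Visiting at random*, which is Assumption 1(i) of Sang et al. (2022), states that this intensity does not depend on $X(t)$. We do not assume it.

### 2.3 Identification via exchangeability

**Theorem 1.** *Suppose that two specifications of $(\Pi,U,h,p)$ satisfy Assumptions 1–3 and give the same law of $O$. Then they give the same*

*(i) law of $X$, and hence the same mean, covariance function, eigenvalues and eigenspaces;*

*(ii) joint law of $O(t)$ and $\{X(s):t\le s\le1\}$, for every $t<1$;*

*(iii) intensity $\lambda\{t\mid\overline O(t),X(t)\}$, almost everywhere.*

*In particular, the law of the observed data determines whether visiting at random holds.*

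We outline the argument here and give the proof in §S.1. Given the history at time $t$, the density of $k$ visits immediately after $t$, with results $y_1,\dots,y_k$, is
$$
H(y_1,\dots,y_{k-1})\;E\Big\{U(t)^k\prod_{j=1}^kp_t(y_j)\,\Big|\,O(t)\Big\},\tag{2}
$$
where $H$ is a product of values of $h$. The first factor does not involve $y_k$, and the second is symmetric. By positivity, such a factorization is unique up to a constant. The data therefore determine
$$
r_k=\frac{E\{U(t)^kX(t)\mid O(t)\}}{E\{U(t)^k\mid O(t)\}}\qquad(k\ge1).\tag{3}
$$
Inverse intensity weighting estimates $E(r_1)$, whereas $\mu(t)=E(r_0)$.

The moments of $U$ are not identified, but this turns out not to matter. Suppose that $(U,X)$ and an independent pair $(\tilde U,\tilde X)$ have the same ratios (3). Cross-multiplication gives $E\{(U\tilde U)^k(X-\tilde X)\}=0$ for all $k\ge1$, and this forces the same identity at $k=0$. Repeating the argument backwards in time gives the joint laws at several time points.

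**Proposition 1.** *(a) If the outcome is measured without error, then $\mu$, $C$ and $\varphi_1$ are not identified, even under Assumptions 1 and 2.*

*(b) The same is true with Gaussian errors if (1) is replaced by a general positive bounded function of $t$, $\theta$ and $\overline O(t)$.*

*(c) Under Assumptions 1–3, the conditional mean $E\{X(s)\mid O\}$ need not be identified.*

**Remark 1.** Part (a) reconciles Theorem 1 with the usual view that visiting at random is untestable. The intensity of Smith et al. (2024) has the product form, but it acts on the recorded outcome itself, with no independent error. Part (c) concerns individual prediction. Forecasts are identified by Theorem 1(ii), but a reconstruction of a subject's past from later visits needs further assumptions.

## 3 Estimation

The estimator follows the two steps above. It first finds weights that make closely spaced measurements exchangeable, and then extrapolates from $k\ge1$ to $k=0$. From now on measurements are scalar, and $U$ and $h$ take values in $[A^{-1},A]$ for a given $A\ge2$.

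Let $J,K,L$ be integers, $\delta=1/J$ and $M\ge1$. Divide time into cells $(t,t+\delta]$ with $t$ on the grid $\{0,\delta,\dots,1-\delta\}$. Divide the real line into $J$ intervals of equal length on the arctangent scale, and let $\mathcal Y$ be the set of those with positive $\nu$-measure. Define $\phi$, constant on each interval, by choosing a point of the interval, truncating it to $[-M,M]$ and dividing by $M$.

Let $Z_t$ be the ordered list of the time and measurement cells of the visits in $[0,t]$, and let $|z|$ be the length of a list $z$. For $y\in\mathcal Y^k$, let $E_{zy}$ be the event that $Z_t=z$ and that $(t,t+\delta]$ contains exactly $k$ visits, with measurement cells $y_1,\dots,y_k$. Write $P_n$ for the sample average.

Let $G$ be a function of $Z_1$ with $|G|\le1$, possibly data-dependent. Fix $t$ and $z$, and for $k=1,\dots,K$ set
$$
\hat f^G(y)=k!\,\delta^{-k}P_n(G\,1_{E_{zy}}),\qquad \hat f=\hat f^1 .
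$$
Let $\sigma y=(y_2,\dots,y_k,y_1)$, and let $\|\cdot\|_1$ be the sum of absolute values over $\mathcal Y^k$. Among the functions $w(y_1,\dots,y_{k-1})$ with values in $[A^{-k},A^k]$, choose
$$
\hat w\in\arg\min_w\|w\hat f-(w\hat f)\circ\sigma\|_1,
\qquad\text{and set}\qquad
\hat r_k=\frac{\sum_y\hat w(y)\phi(y_k)\hat f^G(y)}{\sum_y\hat w(y)\hat f(y)},\tag{4}
$$
with $0/0=0$. Next, among the probability measures on $[A^{-1},A]\times[-1,1]$, choose
$$
\hat\pi\in\arg\min_{\pi'}\max_{k\le K}\Big|\int v^k(x-\hat r_k)\,\pi'(dv,dx)\Big|,
\qquad\text{and set}\qquad
(\mathcal T_{t,K}G)(z)=\int x\,d\hat\pi.\tag{5}
$$
Both minimizations are linear programs, the second over measures, and any minimizer may be used.

The function $\mathcal T_{t,K}G$ of $Z_t$ is again bounded by one, so the operation can be iterated. For grid points $s<t$, define
$$
\hat\mu(t)=MP_n(\mathcal T_{t,K}1),\qquad
\hat C(s,t)=M^2P_n\{\mathcal T_{s,L}(\mathcal T_{t,K}1)\}-\hat\mu(s)\hat\mu(t),
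$$
where $\hat\mu$ is truncated to $[-A,A]$. Extend $\hat\mu$ by the nearest grid point, and extend $\hat C$ by the nearest such pair and by symmetry. The estimators $(\hat\kappa_j,\hat\varphi_j)$ are the eigenpairs of the positive part of $\hat C$.

## 4 Theoretical Properties

### 4.1 Large sample properties of the estimators

Uniform rates require a quantitative form of the assumptions. Fix $\alpha\in(0,1]$.

**Assumption 4.** (i) Both $U$ and $h$ take values in $[A^{-1},A]$.

(ii) For all $\theta,s,t$, we have $\int y^2p_t\,d\nu\le A$ and $\int|p_t-p_s|\,d\nu\le A|t-s|^\alpha$. Moreover, $p_t\ge A^{-1}p^*$ for some fixed probability density $p^*$.

(iii) For histories $o=(t_j,y_j)_j$ and $o'=(t'_j,y'_j)_j$ of equal length,
$$
|h(t,o)-h(t',o')|\le A\Big\{|t-t'|^\alpha+\sum_j\big(|t_j-t_j'|^\alpha+|\arctan y_j-\arctan y_j'|^\alpha\big)\Big\}.
$$

Let $\mathcal M$ be the class of models satisfying Assumptions 1–4. Part (ii) holds, for large enough $A$, for uniformly bounded and uniformly Hölder trajectories with Gaussian errors. No modulus of continuity is imposed on $U$.

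**Theorem 2.** *There are positive constants $c,c_1,c_2,c_3$, depending only on $(A,\alpha)$, with the following property. Take $K=\lfloor c_2\sqrt{\log n}\rfloor$, $J=\lceil e^{c_1K}\rceil$, $L=\lfloor c_3K\rfloor$ and $M=(1-A^{-4})^{-L/3}$. Then, for all large $n$,*
$$
\sup_{\mathcal M}E\big(\|\hat\mu-\mu\|_\infty+\|\hat C-C\|_\infty\big)\le\exp(-c\sqrt{\log n}).
$$

**Corollary 1.** *The same bound holds for $E\sup_j|\hat\kappa_j-\kappa_j|$. If $\kappa_j$ is at distance at least $g>0$ from the other eigenvalues, then $E\min_\pm\|\hat\varphi_j\pm\varphi_j\|_{L^2}\le 2\sqrt2\,g^{-1}\exp(-c\sqrt{\log n})$.*

### 4.2 Minimax lower bounds

Here the risk is the expected $L^2$ error for functions, up to sign for $\varphi_1$, and the expected absolute error for $\kappa_1$.

**Theorem 3.** *Let $A\ge5$, and fix an integer $d\ge1$. Consider the models in $\mathcal M$ that have standard normal additive errors and trajectories whose first $d$ derivatives are bounded by one. There is a constant $c'$ such that the following hold for all large $n$.*

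*(i) Over those models with $\kappa_1-\kappa_2\ge1/8$, the minimax risk for each of $\mu$, $C$, $\kappa_1$ and $\varphi_1$ is at least $\exp(-c'\sqrt{\log n})$.*

*(ii) Over those models in which visiting at random holds and the paths of $U$ lie in a fixed bounded subset of $C^d[0,1]$, the minimax risk for $\mu$ is at least $\exp(-c'\sqrt{\log n\,\log\log n})$.*

**Remark 2.** Theorem 2, Corollary 1 and Theorem 3(i) together give the minimax risk $\exp\{-\Theta(\sqrt{\log n})\}$ for all four targets. The proof of (i) uses $h\equiv1$, so unknown feedback does not change the order of the exponent.

**Remark 3.** Part (ii) shows that the slow rate is not an artefact of rough latent intensities. It also shows that visiting at random cannot by itself deliver the polynomial rates of Sang et al. (2022), which rely on their proportional intensity model. Once $h$ is merely Hölder, abandoning visiting at random costs at most a factor of order $\sqrt{\log\log n}$ in the exponent for the mean.

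## 5 Discussion

Feedback and unmeasured confounding can be separated without a model for either, provided that they act multiplicatively and that measurements are noisy. These conditions are substantive. In particular, the errors at nearby visits must be conditionally independent. This is the usual assumption in functional principal component analysis, but here it carries the identification. Visits must also be possible in quick succession, and they must not alter the trajectory.

Three limitations remain. Assumption 2 excludes time-varying log-Gaussian intensities of unbounded oscillation. The constants in the minimax exponent are not determined. Finally, the optimal worst-case rate is slow, and we have not studied the estimator numerically. In samples of moderate size, Theorem 1 is most useful as a guarantee that a model of the form (1) is identified by more than its parametric assumptions. It also suggests a diagnostic: $r_2=r_1$ whenever $U$ is nonrandom, and this comparison uses only pairs of nearby visits.

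## Supplementary Material

## S.1 Proofs of the identification results

**Lemma S1.** *Let $V$ and $\tilde V$ be positive random variables, each with a finite exponential moment, and let $D$ be a bounded random variable. If $E\{(V\tilde V)^kD\}=0$ for all integers $k\ge1$, then $E(D)=0$.*

*Proof.* The variable $W=(V\tilde V)^{1/2}\le(V+\tilde V)/2$ has a finite exponential moment. Hence $z\mapsto E\{W^2D\cos(zW)\}$ is analytic in a strip around the real axis. All its derivatives vanish at zero, so it vanishes identically. A finite signed measure on $(0,\infty)$ is determined by its cosine transform. Thus $E(W^2D\mid W)=0$, and $E(D\mid W)=0$ because $W>0$. ∎

Given $\theta$, the density of $O(t)$ at $o=(t_j,y_j)_{j\le m}$ is
$$
\prod_{j=1}^mU(t_j)\,h\{t_j,o(t_j-)\}\,p_{t_j}(y_j)\;\exp\Big[-\int_0^tU(s)h\{s,o(s-)\}\,ds\Big],\tag{S1}
$$
with respect to Lebesgue measure for the times and $\nu^m$ for the measurements. It is strictly positive, so "almost surely" and "almost everywhere" have the same meaning.

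Let $\pi$ be the law of $\theta$ given $O(t)=o$, write $\pi[\cdot]$ for its expectation, and set $S=\sup U$. By Assumption 2, (S1) is at most $a'S^me^{-atS}\prod_jp_{t_j}(y_j)$ for positive constants $a,a'$ depending on $o$. The last product is $\Pi$-integrable for almost every $o$. Hence, for $t>0$ and almost every $o$,
$$
\pi[e^{\epsilon S}]<\infty\quad\text{for some }\epsilon>0.\tag{S2}
$$

Mark the second specification by tildes. Call bounded functions $F(\theta)$ and $\tilde F(\tilde\theta)$ *matched at $t$* if
$$
E\{F\mid O(t)=o\}=\tilde E\{\tilde F\mid O(t)=o\}\quad\text{for almost every }o.
$$
Because $O$ has the same law under both specifications, a pair matched at $t$ is matched at all earlier times.

**Lemma S2.** *Let $0<t<t'\le1$, and let $\phi$ be bounded and measurable. If $(F,\tilde F)$ is matched at $t'$, then $(F\,p_t\phi,\ \tilde F\,\tilde p_t\phi)$ is matched at $t$.*

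*Proof.* Take $k\ge1$ and $\delta=1/J<t'-t$. Extend a history $o$ on $[0,t]$ by exactly $k$ visits in $(t,t+\delta]$, with times $s=(s_j)$ and measurements $y=(y_j)$. Put
$$
f_\delta^F(s,y)=\pi\Big[F\prod_{j=1}^kU(s_j)p_{s_j}(y_j)\,\exp\Big(-\int_t^{t+\delta}Uh\Big)\Big],
$$
where $h$ is evaluated along the extended history. Let $H(s,y)$ be the product of the values of $h$ at the $k$ new visits. It does not depend on $y_k$.

Both $(F,\tilde F)$ and $(1,1)$ are matched at $t+\delta$. By (S1) and Fubini's theorem, for almost every $o$ and all $k$ and $J$,
$$
Hf_\delta^F=\tilde H\tilde f_\delta^{\tilde F},\qquad Hf_\delta^1=\tilde H\tilde f^1_\delta\tag{S3}
$$
for almost every $(s,y)$. Fix such an $o$, satisfying (S2) under both specifications, and fix $k$. For each $J$, choose $s^{(J)}$ for which (S3) holds for almost every $y$.

As $J\to\infty$, we have $U(s_j^{(J)})\to U(t)$, and $p_{s_j^{(J)}}\to p_t$ in $L^1(\nu)$. The exponential factor is at most one and tends to one for each $(\theta,y)$, by Assumption 2. Since $\pi[S^k]<\infty$, dominated convergence gives
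$$
f_\delta^F(s^{(J)},\cdot)\to f^F,\qquad f^F(y)=\pi\Big[F\,U(t)^k\prod_jp_t(y_j)\Big],
$$
in $L^1(\nu^k)$. The same holds for the other three functions in (S3). Pass to a subsequence along which all four converge almost everywhere.

The limits $f^1$ and $\tilde f^1$ are positive and finite almost everywhere. Hence $\tilde H/H$ converges almost everywhere to $R=f^1/\tilde f^1$, and $f^F=R\tilde f^{\tilde F}$. As a limit of functions that do not depend on $y_k$, the ratio $R$ is almost everywhere equal to such a function. But $R$ is symmetric, so the same is true of every coordinate. Thus $R$ is almost everywhere constant: under a product probability measure equivalent to $\nu^k$, the function $\arctan R$ is unchanged by averaging over each coordinate in turn.

Set $G=Fp_t\phi$ and $\tilde G=\tilde F\tilde p_t\phi$. Integrate $f^1=R\tilde f^1$ over $y$, and integrate $f^F=R\tilde f^{\tilde F}$ against $\phi(y_k)$. This gives
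$$
\pi[U(t)^k]=R\,\tilde\pi[\tilde U(t)^k],\qquad \pi[U(t)^kG]=R\,\tilde\pi[\tilde U(t)^k\tilde G].
$$
Eliminating $R$, we obtain
$$
(\pi\otimes\tilde\pi)\big[\{U(t)\tilde U(t)\}^k(G-\tilde G)\big]=0\qquad(k\ge1).
$$
Lemma S1 and (S2) now give $\pi[G]=\tilde\pi[\tilde G]$. ∎

*Proof of Theorem 1.* Let $0<t_1<\dots<t_r<1$. Start from the pair $(1,1)$, which is matched at time 1, and apply Lemma S2 at $t_r,\dots,t_1$ in turn. It follows that $\prod_ip_{t_i}\phi$ and $\prod_i\tilde p_{t_i}\phi$ are matched at every $t\le t_1$. By $L^1$ continuity and bounded convergence, this remains true whenever $0\le t<1$ and $t\le t_1\le\dots\le t_r\le1$.

Repeated times are now allowed, so all mixed moments of the bounded vector $(p_{t_i}\phi)_{i\le r}$, given $O(t)$, agree under the two specifications. Its joint law with $O(t)$ therefore agrees. Take $\phi$ to be the outcome truncated to $[-M,M]$, and let $M\to\infty$. Since $X$ is continuous, this proves (ii). Part (i) is the case $t=0$.

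For (iii), round $T_j$ up to the nearest multiple $\tau_l$ of $2^{-l}$. The event $\{\tau_l=t\}$ is determined by $O(t)$, and on this event so are $T_j$ and $\overline O(T_j)$. Hence (ii) determines the law of $\{T_j,\overline O(T_j),X(\tau_l)\}$ on $\{\tau_l<1\}$. Letting $l\to\infty$ determines the law of $\{T_j,\overline O(T_j),X(T_j)\}$ on $\{N\ge j\}$. By Assumption 1, the sum of these laws over $j$ has density $\lambda(t\mid o,x)$ with respect to $dt\,P\{\overline O(t)\in do,X(t)\in dx\}$. The latter measure is also determined by (ii). ∎

*Proof of Proposition 1.* (a) Let $\theta=i\in\{1,2,3\}$ with probability $\pi_i>1/6$, and let the corresponding curves be $x_1=0$, $x_2=1$ and $x_3(t)=2+t$. Put $U_i(t)=1/(12\pi_i-t)$, and take $h=1$ until the first visit. The joint subdensity of $(T_1,\theta)$ at $(t,i)$ is
$$
\pi_iU_i(t)\exp\Big(-\int_0^tU_i\Big)=1/12.
$$
An exact measurement reveals $i$, so we may take $h=1/U_i(t)$ afterwards. Later visits then have unit rate, and the law of $O$ does not depend on $(\pi_i)$.

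The mean does depend on $(\pi_i)$. Moreover, $C=\sum_{i<j}\pi_i\pi_j(x_i-x_j)^{\otimes2}$ ranges, up to scale, over an open set of symmetric operators on the span of $x_2$ and $x_3$. Thus $C$ and $\varphi_1$ also vary.

(b) Add Gaussian errors to this example, and use the intensity that equals $U_\theta(t)$ until the first visit and one afterwards.

(c) Let $\xi$ be a fair Bernoulli variable and $X=\xi\psi$, observed with standard normal errors. Let $\psi$ and $b$ be continuous, nonnegative and nonzero, with supports in $(0,1/2)$ and $(1/2,1)$ respectively. In the first model take $U=1+\xi b$ and $h=1$. In the second take $\tilde U=1$ and $\tilde h(t,o)=1+b(t)E\{\xi\mid\overline O(t)=o\}$, with the expectation computed in the first model.

The two models agree up to time $1/2$. Afterwards the measurements are pure noise and the intensities given the observed history coincide. So the laws of $O$ are equal. However, $E(\xi\mid O)$ depends on the visits after time $1/2$ only in the first model. ∎

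## S.2 Proofs for the mean and covariance function estimates

Put $\rho=1-A^{-4}$, and write $P(z)=P(Z_t=z)$. For a function $F(\theta)$ with $|F|\le1$, let $f^F(y)=k!\,\delta^{-k}E(F1_{E_{zy}})$. Define
$$
e_k(z)=\|\hat f-f^1\|_1+\|\hat f^G-f^F\|_1 .
$$
The next inequality holds for every realization of the sample, so $G$ may depend on the data.

**Lemma S3.** *There is a constant $B\ge1$, depending only on $A$, such that for every $\ell\ge1$ and every $z$ with $P(z)>0$,*
$$
P(z)\big|(\mathcal T_{t,\ell}G)(z)-E(Fp_t\phi\mid Z_t=z)\big|
\le\{2\rho^\ell+B^\ell(|z|+1)\delta^\alpha\}P(z)+B^\ell\sum_{k\le\ell}e_k(z).
$$

*Proof. Step 1: factorization.* Let $\pi$ be the law of $\theta$ given $Z_t=z$, and let $u=\delta^{-1}\int_t^{t+\delta}U$. Writing $p_t(y_j)$ for the probability of the cell $y_j$, put
$$
q^F(y)=P(z)\,\pi\Big[Fu^k\prod_jp_t(y_j)\Big],\qquad q=q^1 .
$$
Fix a history compatible with $z$, $k$ ordered times in $(t,t+\delta]$, and a point in each measurement cell. Let $H(y)\in[A^{-k},A^k]$ be the product of the values of $h$ at the $k$ new visits of this representative history. It does not depend on $y_k$.

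Condition on $\theta$ and $O(t)$, and use (S1) to write the probability of $E_{zy}$ as an integral. Make three replacements in the integrand:

- Replace each factor $h$ by its representative value, which changes that factor by at most $6A(|z|+k)\delta^\alpha$.
- Replace the exponential by one, which changes it by at most $A^2\delta$.
- Replace $\prod_jp_{s_j}$ by $\prod_jp_t$, which changes it by at most $kA\delta^\alpha$ in $L^1$.

The integral of $\prod_jU(s_j)$ over ordered times is exactly $(u\delta)^k/k!$. Hence, for a constant $B_0$ depending only on $A$,
$$
\varepsilon_k:=\|\hat f-Hq\|_1+\|\hat f^G-Hq^F\|_1\le e_k(z)+B_0^k(|z|+1)\delta^\alpha P(z).\tag{S4}
$$

*Step 2: the weights.* The weight $1/H$ is feasible in (4), and $q$ is symmetric. The minimum in (4) is therefore at most $2A^k\varepsilon_k$. Thus $b=\hat wHq$ satisfies
$$
\|b-b\circ\sigma\|_1\le4A^k\varepsilon_k,\qquad \|b\|_1\ge A^{-3k}P(z).
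$$
Let $\bar b$ and $\bar q$ be $b$ and $q$ normalized to have total mass one. They have the same conditional law of $y_k$ given $y_1,\dots,y_{k-1}$. By Assumption 4(ii), this conditional law is at least $A^{-1}p^*$.

Let $Q$ be the Markov kernel on $\mathcal Y^k$ that deletes the first coordinate and appends a draw from this conditional law, given the remaining coordinates. Symmetry gives $\bar qQ=\bar q$. The distance $\|\bar bQ-\bar b\|_1$ equals the distance between the marginals of $\bar b$ on its last and on its first $k-1$ coordinates. It is therefore at most $\|\bar b-\bar b\circ\sigma\|_1$.

Since $Q^k(y,\cdot)\ge A^{-k}(p^*)^{\otimes k}$ for every $y$,
$$
\|\bar b-\bar q\|_1\le k\|\bar b-\bar bQ\|_1+(1-A^{-k})\|\bar b-\bar q\|_1 .
$$
Consequently $\|\bar b-\bar q\|_1\le4kA^{5k}\varepsilon_k/P(z)$.

Put $\gamma(y)=\phi(y_k)q^F(y)/q(y)\in[-1,1]$, and define
$$
r_k=\sum_y\gamma\bar q=\frac{\pi[u^kFp_t\phi]}{\pi[u^k]} .
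$$
The numerator and denominator of $\hat r_k$ differ from $\sum\gamma b$ and $\|b\|_1$ by a total of at most $A^k\varepsilon_k$. Because $|\hat r_k|\le1$, it follows that $|\hat r_k-\sum\gamma\bar b|\le A^k\varepsilon_k/\|b\|_1$. This also holds when the denominator is zero. Therefore
$$
|\hat r_k-r_k|\le5kA^{5k}\varepsilon_k/P(z).\tag{S5}
$$

*Step 3: extrapolation.* Let $e=\max_{k\le\ell}|\hat r_k-r_k|$. The law of $(u,Fp_t\phi)$ under $\pi$ is feasible in (5), with objective at most $A^\ell e$. Hence $|\hat\pi[v^k(x-r_k)]|\le2A^\ell e$. Multiplying by $\pi[u^k]$ gives
$$
\big|(\pi\otimes\hat\pi)[(uv)^k(x-Fp_t\phi)]\big|\le2A^{2\ell}e\qquad(1\le k\le\ell).
$$
Now use
$$
1=(1-uv/A^2)^\ell-\sum_{k=1}^\ell\binom\ell k(-uv/A^2)^k,\qquad 0\le1-uv/A^2\le\rho .
$$
This yields $|\hat\pi[x]-\pi[Fp_t\phi]|\le2\rho^\ell+2^{\ell+1}A^{2\ell}e$. Combining it with (S4) and (S5) proves the lemma. ∎

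*Proof of Theorem 2.* Choose $c_1$ so that $B^K(2K+1)\delta^\alpha\le\rho^K$ for all $K\ge1$. Choose $c_3\le1/2$ so that $(2A^2B)^L\le\rho^{-K/2}$.

*Remainder terms.* Let $N_s$ be the number of visits in $(s,s+\delta]$, and put $\Lambda=K!\,\delta^{-K}$. Define
$$
\Delta=\sum_{t\in\{0,\delta,\dots,1\}}\ \sum_{|z|\le3K}|(P_n-P)(Z_t=z)|,
$$
$$
\mathcal R=4KB^K\Lambda^2\Delta+(P+P_n)(N>2K)+\sum_s\sum_{k=1}^Kk!\,\delta^{-k}(P+P_n)(N_s=k,\,N>2K),
$$
where $s$ runs over the grid. The visits can be realized as a subset of a Poisson process of rate $A^2$. Thus, for $k\le K$,
$$
P(N_s=k)\le\frac{(A^2\delta)^k}{k!},\qquad P(N_s=k,N>2K)\le\frac{(A^2\delta)^k}{k!}\frac{A^{2K}}{K!},\tag{S6}
$$
and $P(N>2K)\le A^{4K}/(2K)!$.

The sum $\Delta$ has at most $(J+1)(3K+1)J^{6K}$ terms, each with expectation at most $n^{-1/2}$. As $\log J=O(K)$,
$$
E\mathcal R\le e^{O(K^2)}n^{-1/2}+e^{O(K)}/K! .
$$
For small enough $c_2$ and all large $n$, we therefore have $E\mathcal R\le\rho^K$.

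*Mean function.* Put $\hat G_t=\mathcal T_{t,K}1$ and $G_t(z)=E(p_t\phi\mid Z_t=z)$. For a set $\mathcal Z$ of values of $Z_t$, let
$$
D_t(\mathcal Z)=\sum_{z\in\mathcal Z}|P_n(z)\hat G_t(z)-P(z)G_t(z)| .
$$
Apply Lemma S3 with $F=G=1$ to the lists with $|z|\le2K$, and bound the other terms by $P_n(z)+P(z)$. This gives
$$
D_t(\mathcal Z)\le3\rho^KP(Z_t\in\mathcal Z)+3KB^K\Lambda\Delta+(P+P_n)(Z_t\in\mathcal Z,\,N>2K).\tag{S7}
$$
Taking $\mathcal Z$ to be the set of all lists, we obtain
$$
\max_t|P_n\hat G_t-E(p_t\phi)|\le3\rho^K+\mathcal R.\tag{S8}
$$

*Covariance function.* For grid points $s<t$, apply Lemma S3 at time $s$, with $\ell=L$, $F=p_t\phi$ and $G=\hat G_t(Z_t)$. The events $E_{zy}$ at time $s$ are determined by $Z_t$, so $E(F1_{E_{zy}})=E\{G_t(Z_t)1_{E_{zy}}\}$. Let $\mathcal Z_k$ be the set of values of $Z_t$ for which $N_s=k$. By (S6) and (S7),
$$
\sum_{|z|\le2K}e_k(z)\le k!\,\delta^{-k}\{\Delta+D_t(\mathcal Z_k)\}\le3A^{2k}\rho^K+\mathcal R .
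$$
Summing the bound of Lemma S3 over $z$, as before, gives
$$
\max_{s<t}\big|P_n(\mathcal T_{s,L}\hat G_t)-E(p_s\phi\,p_t\phi)\big|
\le2\rho^L+\rho^K+LB^L(3A^{2L}\rho^K+\mathcal R)+\mathcal R.\tag{S9}
$$
By the choice of $c_3$, the right-hand side has expectation $O(\rho^L)=O(M^{-3})$.

*Discretization.* Truncation to $[-M,M]$ is $(1+M^2)$-Lipschitz on the arctangent scale, on which each cell has length at most $4\delta$. Since $\delta\le\rho^K\le M^{-3}$,
$$
|Mp_t\phi-X(t)|\le A/M+4(1+M^2)\delta=O(M^{-1}).
$$
By the Cauchy–Schwarz inequality and Assumption 4(ii), $|X|\le A^{1/2}$ and $|X(t)-X(s)|\le\sqrt2A|t-s|^{\alpha/2}$. Extension from the grid therefore costs $O(\delta^{\alpha/2})=O(M^{-1})$.

Multiply (S8) by $M$ and (S9) by $M^2$. The total risk is $O(M^{-1})$, uniformly over $\mathcal M$. Finally, $\log M\asymp\sqrt{\log n}$. ∎

*Proof of Corollary 1.* Taking the positive part of $\hat C$ does not increase its $L^2$ distance from $C$. For positive Hilbert–Schmidt operators at distance $\eta$, corresponding eigenvalues differ by at most $\eta$. If an eigenvalue has gap $g$, the corresponding unit eigenfunctions differ, up to sign, by at most $2\sqrt2\,\eta/g$ (Bosq, 2000, Lemmas 4.2 and 4.3). ∎

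## S.3 Proofs of the lower bounds

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose that two mixtures of $n$-sample laws are at total variation distance $o(1)$, and that the target is constant on each mixture. Then the minimax risk is at least a constant times the distance between the two target values.

The use of matched moments follows Lepski et al. (1999). The use of random signs to hide a nuisance function follows Robins & Ritov (1997) and Robins et al. (2009). In both constructions the trajectories lie in a fixed interval of length two, are bounded by two and are 1-Lipschitz. With standard normal errors, Assumption 4(ii) then holds for $A\ge5$.

*Proof of Theorem 3(i).* Let $K=\lceil\sqrt{2\log n}\rceil$, $J=\lceil e^K\rceil$ and $\delta=1/J$. Let $V=1+I/K$, where $I$ is binomial with parameters $(K,1/2)$, and put $g(V)=(-1)^I/V$. A $K$th difference annihilates polynomials of degree below $K$, so
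$$
E\{g(V)V^k\}=0\qquad(1\le k\le K).
$$
The identity $\sum_j(-1)^j\binom Kj/(K+j)=K!/\{K(K+1)\cdots(2K)\}$ gives
$$
\bar g:=Eg(V)=2^{-K}\binom{2K}K^{-1}\ge8^{-K}.
$$

Take independent pairs $(V_i,\xi_i)$, $i=1,\dots,J$, with $V_i$ distributed as $V$ and $\xi_i=\pm1$. Under hypothesis $\iota\in\{0,1\}$, let $E(\xi_i\mid V_i)=\iota g(V_i)$. Set $h=1$, and set $U=V_i$ on the $i$th time cell, taken closed on the left.

Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $\int\psi=0$. Scale it so that it and its first $d$ derivatives are bounded by one. With $\psi_i(t)=\psi(Jt-i+1)$ and an independent fair Bernoulli variable $\zeta$, put
$$
X=\zeta\Big(1+\delta^d\sum_i\xi_i\psi_i\Big).
$$

Given $\zeta$, the data in different cells are independent. Consider $k$ visits in one cell, and let $L_\pm$ be the density of their measurements when $\xi_i=\pm1$. The densities under the two hypotheses differ by $E\{g(V)V^ke^{-\delta V}\}(L_+-L_-)/2$, which vanishes for $k=0$. Expanding the exponential, the $L^1$ distance for one cell is at most
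$$
\sum_{k\ge1}\frac{\delta^k}{k!}\big|E\{g(V)V^ke^{-\delta V}\}\big|\le\sum_{r>K}\frac{(4\delta)^r}{r!}\le e^4\delta^{K+1}.
$$
For the whole sample, the distance is at most $e^4n\delta^K\le e^4/n$.

Put $\Psi=\sum_i\psi_i$. Under hypothesis $\iota$,
$$
\mu=\tfrac12(1+\iota\delta^d\bar g\Psi),\qquad
C=\mu\otimes\mu+\tfrac12\delta^{2d}(1-\iota\bar g^2)\sum_i\psi_i\otimes\psi_i .
$$
The span of the orthonormal pair $1,\Psi/\|\Psi\|$ is invariant under $C$. On this span, $4C$ has matrix
$$
\begin{pmatrix}1&x\\x&x^2+y\end{pmatrix},\qquad x=\iota\delta^d\bar g\|\psi\|,\quad y=2\delta^{2d+1}(1-\iota\bar g^2)\|\psi\|^2 .
$$
On the orthogonal complement, $4C$ has norm $y$. The first eigengap therefore tends to $1/4$ under both hypotheses.

For $\iota=0$, we have $\kappa_1=1/4$ and $\varphi_1=1$. For $\iota=1$, we have $\kappa_1\ge(1+x^2)/4$, and $\varphi_1$ is rotated through an angle $\vartheta$ with $\tan2\vartheta\ge2x$. Each of the four targets thus changes by at least a constant times $x^2$, and $x^2\ge e^{-O(K)}$. ∎

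*Proof of Theorem 3(ii).* The idea is to shift the law of the trajectory in a way that is visible only in subjects with many early visits, and then to conceal the shift through the feedback that those subjects receive. Put
$$
m=\big\lceil\sqrt{\log n/\log\log n}\big\rceil,\quad N_0=\lceil\log n\rceil,\quad \delta=n^{-3/m}/16,\quad\eta=\delta^2,\quad\epsilon=4^{-m}\delta^{10}.
$$
Then $N_0\delta\to0$. Fix smooth nonzero functions $b_1,b_2,b_3,\psi$ with values in $[0,1]$. Let $b_i$ be supported inside the $i$th third of $[0,1]$, let $b_3=1$ on the support of $\psi$, and let the first $d$ derivatives of $\psi$ be bounded by one.

*Step 1: the latent variables.* Let $V=I/m$, where $I$ is binomial with parameters $(m,1/2)$. Put $\beta=\int b_1$ and $g(V)=(-1)^{m-I}e^{\beta(V-1)}$. Then
$$
E\{g(V)V^ke^{-\beta V}\}=0\quad(0\le k<m),\qquad Eg(V)\ge e^{-\beta}\{\beta/(2m)\}^m .
$$
Let $\zeta$ be an independent fair sign. Let $\xi=\pm1$ satisfy $E(\xi\mid V,\zeta)=\zeta/2+\iota\epsilon g(V)$ under hypothesis $\iota$, and set
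$$
U=1+Vb_1+\eta\zeta b_2,\qquad X=\xi\psi .
$$
Visiting at random holds for every $h$, because $X(t)=0$ for $t\le2/3$ and $U(t)=1$ for $t\ge2/3$. The two mean functions differ by $\epsilon Eg(V)\psi$. The norm of this difference is at least
$$
\exp\{-O(m\log m+m^{-1}\log n)\}=\exp\{-O(\sqrt{\log n\log\log n})\}.
$$

For visit times $(t_j)$, put
$$
L_1=e^{-\beta V}\prod_j\{1+Vb_1(t_j)\},\qquad\gamma=E\{g(V)L_1\}/E(L_1).
$$
Then $\gamma=0$ unless at least $m$ visits precede time $1/3$. Also, $\gamma$ and each of its partial derivatives in the $t_j$ are $O(1)$.

*Step 2: the feedback.* Let $(\chi_c)$ be the tensor-product tent partition of unity on the lattice $\delta\mathbb Z^m$, and let $(\omega_c)$ be independent fair signs. For a history with at least $m$ visits, put $W=\sum_c\omega_c\chi_c(t_1,\dots,t_m)$. Then $|W|\le1$, $\operatorname{var}W\ge2^{-m}$, and $W$ is $2/\delta$-Lipschitz in each coordinate.

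For histories of length between $m$ and $N_0$, define
$$
L_2=\prod_j\{1+\eta\zeta b_2(t_j)\}\{1+\eta Wb_2(t_j)\}\,\exp\Big\{-\eta(\zeta+W)\int b_2-\tau\zeta W\Big\},\qquad\tau=\eta^2\int b_2^2 .
$$
Let $\langle\cdot\rangle$ denote expectation over $(\zeta,\omega)$ after reweighting by $L_2$, with the visit times held fixed. Put $\varsigma=\langle\zeta W\rangle-\langle\zeta\rangle\langle W\rangle$.

Write $L_2=f_1(\zeta)f_2(W)e^{-\tau\zeta W}$, where $f_1,f_2\in[1/2,2]$ for large $n$. Take an independent copy $(\zeta',W')$, and put $D=(\zeta-\zeta')(W-W')$. Symmetrizing under the exchange of $W$ and $W'$ gives
$$
\varsigma=-\frac{E\big[f_1(\zeta)f_1(\zeta')f_2(W)f_2(W')\,e^{-\tau(\zeta+\zeta')(W+W')/2}\,D\sinh(\tau D/2)\big]}{2(EL_2)^2}.
$$
Since $E(D^2)=4\operatorname{var}W$, we have $|\varsigma|\ge c\,\delta^42^{-m}$ for a fixed $c>0$. Define
$$
a=-2\iota\epsilon\gamma\,\frac{W-\langle W\rangle}{\varsigma},\qquad
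\Omega_t=1-e^{\int_0^tb_3}\prod_{t_j\le t}\{1-b_3(t_j)\}.
$$
Note that $|\Omega_t|\le1$. For histories of length between $m$ and $N_0$, set
$$
h=1+\eta Wb_2(t)+\frac{a\,b_3(t)(1-\Omega_{t-})}{1+a\,\Omega_{t-}},
$$
and otherwise set $h=1$.

Each partial derivative of $\log L_2$ in the $t_j$ is $O(1)$, so those of $\langle W\rangle$ and $\varsigma$ are $O(1/\delta)$. Hence $a$ and its partial derivatives are $O(\epsilon4^m\delta^{-9})=O(\delta)$. The same order holds for $h-1$ and its partial derivatives, uniformly over histories and signs. Thus Assumption 4 holds for every $\omega$ when $n$ is large.

*Step 3: one subject.* Consider a data set with at most $N_0$ visits. Write the density of its measurements given $\xi$ as $L^e+\xi L^o$. If $L^o\ne0$, some visit lies in the support of $\psi$, and then $\Omega_1=1$.

If $\gamma=0$, then $a=0$ and the two hypotheses give the same density. If $\gamma\neq0$, then $W$ is fixed by time $1/3$ and $a$ is fixed by time $2/3$. Relative to a unit-rate Poisson process, the first two thirds contribute the likelihood factors $L_1$ and $L_2$. The last third contributes $1+a\Omega_1$. Indeed, $1+a\Omega_t$ starts at one, is multiplied by $h$ at each visit in that third, and has logarithmic derivative $1-h$ between visits.

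After averaging over $\omega$, the density is a factor common to both hypotheses times
$$
\big\langle(1+a\Omega_1)\{L^e+(\zeta/2+\iota\epsilon\gamma)L^o\}\big\rangle .
$$
By construction, $\langle a\rangle=0$ and $\langle a\zeta\rangle=-2\iota\epsilon\gamma$. This expression therefore equals $L^e+\langle\zeta\rangle L^o/2$ under both hypotheses.

*Step 4: the sample.* Mix the $n$-sample laws over a common $\omega$. Let $\mathcal E$ be the event that no subject has more than $N_0$ visits, and that no two subjects with at least $m$ visits have their first $m$ visit times within $2\delta$ of each other in the maximum norm.

On $\mathcal E$, the likelihoods of different subjects involve disjoint sets of signs. Each mixture density is then the product of the averaged densities of Step 3, so the two mixture densities coincide on $\mathcal E$.

The intensity is at most 4, so the subdensity of the first $m$ visit times is at most $4^m$. Hence
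$$
P(\mathcal E^c)\le n^2(16\delta)^m+n4^{N_0}/N_0!\to0 .
$$
The total variation distance between the mixtures tends to zero, and Step 1 gives the stated separation. ∎
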